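# Regression with Gaussian linear cluster-weighted models: near-minimax rates from the eigenvalue bound, logarithmic worst-case rates from the order

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimator under Gaussian linear cluster-weighted models is studied as a regression estimator, without assuming that any such model is true. The $p$ predictors are bounded, and the conditional density of the response is locally approximable, with Hölder exponent $s\le 2$, by mixtures of Gaussian linear regressions. If the number of components is large enough and the lower bound on the eigenvalues of the predictor covariance matrices is tuned, the minimax rate $n^{-2s/(2s+p)}$ is attained up to a logarithmic factor, whatever the distribution of the predictors. Suppose instead that this bound is negligible ($n^{-\kappa}$ with $\kappa\ge2$) and that the number of components is tuned over the values up to $n/(\ln n)^6$. Then, for $p\ge2$ and bounded predictor densities, the worst-case rate is $1/\ln n$ up to powers of $\ln\ln n$, even if an oracle does the tuning.

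Keywords: Mixture model; Nonparametric regression; Misspecification; Eigenvalue constraint; Minimax rate

## 1 Introduction

A cluster-weighted model describes a response and its predictors through a mixture in which every component has its own distribution of the predictors and its own linear regression. Conditioning on the predictors blends these regressions into a nonlinear regression function. The parameters, however, are fitted by the joint likelihood, so the same components must describe both the regression and the predictors. When the aim is regression, the distribution of the predictors is a nuisance, and it need not resemble a Gaussian mixture. This raises the question of how much is lost by modelling it.

Gershenfeld (1997) proposes cluster-weighted models as a tool for nonlinear prediction. Related constructions are due to Ghahramani and Jordan (1994), Xu et al. (1995) and, in a Bayesian setting, Müller et al. (1996). Ingrassia et al. (2012) develop the statistical formulation, which Dang et al. (2017) extend to multivariate responses. Jebara and Pentland (1998) and Wade et al. (2014) point out that a joint criterion may devote its components to the predictors, to the detriment of prediction.

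Maximum likelihood (ML) estimation requires two choices. The first is the number of components, or order, which is usually regarded as the measure of complexity and selected by an information criterion. The second is a restriction on the eigenvalues of the covariance matrices, which is usually regarded as a safeguard against degenerate solutions (see, e.g., García-Escudero et al., 2017).

Galimberti and Soffritti (2020) prove that the ML estimator is consistent on a compact parameter space when the model is correctly specified and its order is known. Convergence rates for the joint density are available when it is a Gaussian mixture (Genovese and Wasserman, 2000; Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020) or, for Bayesian procedures, when it is smooth (Shen et al., 2013). Hannah et al. (2011) and Norets and Pelenis (2012) derive consistency for conditional quantities from consistency for the joint distribution. All these arguments need the distribution of the predictors to be well approximated. Mendes and Jiang (2011), Norets and Pati (2017) and Do et al. (2025) avoid this requirement by using the conditional likelihood, which leads to different estimators.

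This paper examines the estimator of Galimberti and Soffritti (2020) when the joint model is misspecified. For bounded predictors and a smooth conditional density, in the sense of condition (C4) below, the usual roles of the two choices turn out to be reversed.

* With a large enough order and a tuned eigenvalue bound, the regression estimator is minimax optimal up to a logarithmic factor (Theorem 1 and Corollary 1). The distribution of the predictors may be rough, discrete or singular, and the rate improves if its support has low dimension.
* With a negligible eigenvalue bound and at least two predictors, every order up to $n/(\ln n)^6$ can give a squared error of at least $(\ln n)^{-1-o(1)}$ (Theorem 2). This occurs for a quadratic regression function, Gaussian errors and one fixed predictor density that is bounded away from zero and infinity.
* For bounded predictor densities, the best order always gives an error $O(\ln\ln n/\ln n)$, so the exponent in Theorem 2 is exact (Theorem 3).

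The results concern Gaussian components and global maximisers of the likelihood.

Section 2 defines the models, the losses and the smoothness condition. Section 3 deals with tuning the eigenvalue bound and Section 4 with tuning the order. The three theorems are proved in the Supplementary Material, which follows the references.

## 2 Linear cluster-weighted models

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge3$, be independent copies of a random vector $(X,Y)$ with values in $[0,1]^p\times\mathbb R^q$ and distribution $P$. The distribution of $X$ is $P_X$, the conditional density of $Y$ is $f_0(y|x)$, and $m_0(x)=\mathbb E(Y|X=x)$. The expectation and the sample mean of a function $h$ are written $Ph$ and $P_nh$. The $l$-dimensional Gaussian density with mean $\mu$ and covariance matrix $\Sigma$ is $\phi_l(\cdot;\mu,\Sigma)$.

**Definition 1.** *A Gaussian linear cluster-weighted model of order $G$ is a density*
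$$f(x,y)=\sum_{g=1}^G\pi_g\,\phi_p(x;\mu_g,\Sigma_g)\,\phi_q(y;\lambda_g+B_gx,\Gamma_g),$$
*with $\pi_g\ge0$ and $\sum_g\pi_g=1$. Its marginal and conditional densities are $f_X(x)$ and $f(y|x)$. Its regression function is*
$$m_f(x)=\sum_{g=1}^G\alpha_g(x)(\lambda_g+B_gx),\qquad \alpha_g(x)=\pi_g\phi_p(x;\mu_g,\Sigma_g)/f_X(x).$$

The parameters are restricted as in Galimberti and Soffritti (2020). For every $g$:

* (C1) $\|\mu_g\|\le\epsilon$;
* (C2) the eigenvalues of $\Sigma_g$ lie in $[a,b]$;
* (C3) $\|\lambda_g\|\le\eta$, $\|B_g\|\le\rho$, and the eigenvalues of $\Gamma_g$ lie in $[c,d]$.

All bounds are positive and finite, with $\epsilon\ge\sqrt p$ and $a\le1\le b$. Only $a$ and $G$ may vary with $n$. A conditional density $\phi_q(y;\lambda+Bx,\Gamma)$ whose parameters satisfy (C3) is called an *expert*.

**Definition 2.** *The class $\mathfrak N(G,a)$ consists of the models of order $G$ that satisfy (C1)–(C3). The ML estimator $\hat f_{G,a}$ is any maximiser of $\ell_n(f)=P_n\ln f$ over this class. The convex class $\overline{\mathfrak N}(a)$ consists of all mixtures, finite or not, of components that satisfy (C2) and (C3).*

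Condition (C1) does not affect the maximum. Indeed, one EM update of the vectors $\mu_g$ replaces them by weighted averages of the $X_i$ and does not decrease $\ell_n$. By Carathéodory's theorem, every member of $\overline{\mathfrak N}(a)$ agrees at the sample points with a mixture of $n+1$ components (cf. Lindsay, 1983). Hence $\hat f_{G,a}$ maximises $\ell_n$ over $\overline{\mathfrak N}(a)$ whenever $G\ge n+1$.

**Definition 3.** *Let $H^2(h_1,h_2)=\int(\sqrt{h_1}-\sqrt{h_2})^2dy$. The regression loss and the conditional density loss of $f$ are*
$$\mathcal R(f)=\int\|m_f-m_0\|^2dP_X,\qquad \mathcal H(f)=\int H^2\{f_0(\cdot|x),f(\cdot|x)\}\,dP_X(x).$$

Correct specification is replaced by the following condition, in which $0<s\le2$ and $\Lambda<\infty$. It does not involve $P_X$.

* (C4) For each $u\in[0,1]^p$ there is a mixture of experts $k_u(y|x)$, whose mixing distribution does not depend on $x$, such that
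$$H\{f_0(\cdot|x),k_u(\cdot|x)\}\le\Lambda\|x-u\|^s\qquad\forall x\in[0,1]^p.$$

For example, $f_0(y|x)=\phi_q(y;m_0(x),\Gamma_0)$ satisfies (C4) if $m_0$ has Hölder smoothness $s$, and if $\Gamma_0$ and the Taylor polynomials of $m_0$ of degree less than $s$ satisfy (C3). Finite mixtures of such regressions also satisfy (C4). When $s\le1$, their proportions may depend on $x$, provided that the square roots of the proportions are $s$-Hölder. In particular, the conditional density of every member of $\mathfrak N(G,a)$ satisfies (C4) with $s=1$.

Taking $u=x$ in (C4) shows that $f_0(\cdot|x)$ is a mixture of experts, so it has Gaussian tails uniformly in $x$. The Cauchy–Schwarz inequality, applied to $\int y(\sqrt f-\sqrt{f_0})(\sqrt f+\sqrt{f_0})\,dy$ with conditional densities, then gives
$$\mathcal R(f)\le C\,\mathcal H(f)\qquad\forall f\in\mathfrak N(G,a).\tag{1}$$
Throughout, $C$ denotes a constant that may change from line to line and does not depend on $n$, $G$ or $a$.

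## 3 Convergence of the ML estimator when the eigenvalue bound is tuned

Partition $\mathbb R^p$ into a grid of half-open cubes with side $\sqrt a$, and let $N(a)$ be the number of cubes with positive $P_X$-probability. Theorem 1 shows that $\sqrt a$ acts as a bandwidth, and that the order is immaterial once it is large enough.

The proof rests on two lemmas. Lemma 1 replaces the experts of a fitted model by accurate ones while leaving its marginal density exactly unchanged. The error in that marginal, however large, then cancels from the likelihood ratio. Lemma 2 converts the ratio into a bound on the conditional loss.

**Theorem 1.** *Let (C4) hold and let $P_X$ be any distribution on $[0,1]^p$. There is a constant $C$, depending only on $p,q,\eta,\rho,c,d,s$ and $\Lambda$, such that, for all $0<a\le1$ and $G^*=\min\{n+1,\,CN(a)(\ln n)^{p+2q}\}$,*
$$\mathbb E\sup_{G\ge G^*}\big\{\mathcal H(\hat f_{G,a})+\mathcal R(\hat f_{G,a})\big\}\le C\left\{(a\ln n)^s+\frac{N(a)(\ln n)^{p+2q+1}}{n}\right\}.$$

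The supremum includes all choices of maximisers, and the expectation may be read as an outer expectation.

Given $f\in\mathfrak N(G,a)$ and $t\in[\sqrt a,1]$, obtain $\Sigma_g^t$ from $\Sigma_g$ by lowering to $t^2$ every eigenvalue that exceeds $t^2$. Let $W_g$ be the possibly degenerate Gaussian distribution with mean $\mu_g$ and covariance matrix $\Sigma_g-\Sigma_g^t$. For $\mu\in\mathbb R^p$, obtain $u(\mu)$ by projecting $\mu$ onto $[0,1]^p$ and rounding the result to a finite $t$-net of that cube. Define
$$f^*(x,y)=\sum_{g=1}^G\pi_g\int\phi_p(x;\mu,\Sigma_g^t)\,k_{u(\mu)}(y|x)\,dW_g(\mu).\tag{2}$$

**Lemma 1.** *Under (C4), $f^*\in\overline{\mathfrak N}(a)$ and $f^*_X=f_X$. For each fixed $r>0$, if $x\in[0,1]^p$ and $a^{p/2}f_X(x)\ge n^{-r}$, then*
$$H^2\{f_0(\cdot|x),f^*(\cdot|x)\}\le C_r(t^2\ln n)^s+2/n.$$

*Proof.* The first two statements follow from the construction and the convolution formula for Gaussian densities. The density $f^*(\cdot|x)$ is a mixture of the densities $k_{u(\mu)}(\cdot|x)$, with mixing distribution $\sum_g\pi_g\phi_p(x;\mu,\Sigma_g^t)\,dW_g(\mu)/f_X(x)$. Since
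$$a^{p/2}\phi_p(x;\mu,\Sigma_g^t)\le\exp\{-\|x-\mu\|^2/(2t^2)\},$$
this distribution gives probability at most $1/n$ to the set where $\|x-\mu\|^2>2(r+1)t^2\ln n$. The result follows from (C4), the inequality $\|x-u(\mu)\|\le\|x-\mu\|+t$, the convexity of $H^2$ and the bound $H^2\le2$. $\square$

Lemma 2 is a conditional version of a known device for ML estimation over convex classes (van de Geer, 2000; Baraud and Birgé, 2018).

**Lemma 2.** *Let $f$ and $f^*$ be positive densities with $f_X=f_X^*$, and let $v=(f^*-f)/(f^*+f)$. Then, for all $R,\tau>0$,*
$$\ln\frac{f+f^*}{2f}\ge v,\tag{3}$$
$$Pv-\tfrac1{16}Pv^2\ge\tfrac1{16}\mathcal H(f)-6\mathcal H(f^*),\tag{4}$$
$$P\{\|Y\|\le R,\ f^*(Y|X)\le\tau\}\le2\tau(2R)^q+2\mathcal H(f^*).\tag{5}$$
*Inequality (3) does not require equal marginals.*

*Proof.* Inequality (3) is $\ln z\ge1-1/z$. Since the marginals cancel from $v$, in the rest of the proof $f$ and $f^*$ denote conditional densities, and integrals are taken with respect to $dP_X\,dy$.

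Put $\Delta=\int v^2(f+f^*)$, $e=\sqrt{f_0}-\sqrt{f^*}$ and $\mathcal H^*=\mathcal H(f^*)=\int e^2$. From $\int v(f^*+f)=0$ and $\int v(f^*-f)=\Delta$ it follows that $\int vf^*=\Delta/2$. As $f_0=f^*+2e\sqrt{f^*}+e^2$ and $|v|\le1$,
$$Pv\ge\Delta/2-2\sqrt{\Delta\mathcal H^*}-\mathcal H^*\ge\Delta/4-5\mathcal H^*.$$
The inequality $f_0\le2f^*+2e^2$ gives both (5) and $Pv^2\le2\Delta+2\mathcal H^*$. Finally, $\int(\sqrt f-\sqrt{f^*})^2\le\Delta$, so that $\mathcal H(f)\le2\Delta+2\mathcal H^*$. These bounds together imply (4). $\square$

**Corollary 1.** *Let (C4) hold, and suppose that $N(a)\le C_0a^{-p_0/2}$ for all $a\le1$, which is always true with $p_0=p$ and $C_0=2^p$. For $a=n^{-2/(2s+p_0)}$ and $G\ge G^*$,*
$$\mathbb E\,\mathcal R(\hat f_{G,a})\le C\,n^{-2s/(2s+p_0)}(\ln n)^{p+2q+1}.$$
*The same bound is attained without knowledge of $s$ and $p_0$ as follows: fit the models with $G=n+1$ and $a=2^{-j}$, $0\le j\le n$, to half of the sample, and select the one with the smallest squared prediction error on the other half.*

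*Proof.* The first statement follows from Theorem 1. For the second, condition on the first half of the sample, and let $m_j$ and $\mathcal R_j$ be the regression function and the loss of the $j$th fit. The variable $\zeta_j=\|Y-m_j(X)\|^2-\|Y-m_0(X)\|^2$ has mean $\mathcal R_j$. It satisfies $P|\zeta_j|^k\le k!\,C^k\mathcal R_j$ for $k\ge2$, because the regression functions are uniformly bounded and $Y$ has conditionally Gaussian tails.

By Bernstein's inequality, with probability at least $1-1/n$ the validation mean of every $\zeta_j$ is within $\mathcal R_j/2+C\ln n/n$ of $\mathcal R_j$. The selected fit then has loss at most $3\min_j\mathcal R_j+C\ln n/n$. As the losses are bounded, Theorem 1 completes the proof. $\square$

For a uniform design, Gaussian errors and a Hölder ball of smoothness $s$, no estimator has a maximal risk of smaller order than $n^{-2s/(2s+p)}$ (Stone, 1982). Thus, in the minimax sense, modelling the predictors costs at most a logarithmic factor.

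## 4 Convergence of the ML estimator when the order is tuned

Suppose now that the complexity of the fit is controlled by the order. The lower bound in Theorem 2 holds simultaneously for all orders in its range. It therefore applies to every rule that selects among them, including information criteria, cross-validation of the prediction error, and an oracle that knows $P$.

**Theorem 2.** *Let $p\ge2$ and $f_0(y|x)=\phi_q(y;m_0(x),\Gamma_0)$. Suppose that the eigenvalues of $\Gamma_0$ lie in $[c,d]$, and that $m_0$ is a polynomial map of degree at least two in $x_1,\dots,x_{p-1}$ with $\|m_0\|\le\eta$ on $[0,1]^p$. Then there exist a density of $X$ on $[0,1]^p$, bounded away from zero and infinity, and a constant $c_1>0$ with the following property. For every $\kappa>0$ and $a=n^{-\kappa}$, with probability tending to one,*
$$\mathcal R(\hat f_{G,a})\ge\frac{c_1}{\ln n\,(\ln\ln n)^2}\qquad\text{for all }\ G\le\frac{\min(n,a^{-1/2})}{(\ln n)^6}.$$

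For $\kappa\ge2$, the range consists of all $G\le n/(\ln n)^6$. For the same distribution, Corollary 1 gives a polynomial rate. Up to logarithms, this rate is $n^{-4/(4+p)}$ when the tangent maps of $m_0$ satisfy (C3).

In the construction, the last predictor is independent of all the other variables, but its density has infinitely many narrow peaks. The likelihood gains more from placing a component on a new peak than from using it to describe the curvature of $m_0$. Consequently, at every large order, peaks of total probability about $1/\ln G$ are each dominated by a single component. On those peaks the fitted regression is nearly linear in all the predictors.

The next result shows that no bounded density is appreciably worse.

**Theorem 3.** *Let (C4) hold and let $X$ have a bounded density on $[0,1]^p$. For every $\kappa>0$ and $0<\gamma<1$ there is a constant $C$ such that, for $a=n^{-\kappa}$ and with probability tending to one,*
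$$\min_{G\le n^\gamma}\mathcal R(\hat f_{G,a})\le C\,\frac{\ln\ln n}{\ln n}.$$

The two bounds differ by a factor of order $(\ln\ln n)^3$. Lower bounds for a single predictor, and for orders above $n/(\ln n)^6$, are not obtained here.

# Supplementary Material

## A Some results about Gaussian mixtures and their likelihood

Choose $R_n=C\sqrt{\ln n}$ so that every expert, at every $x\in[0,1]^p$, gives probability at most $n^{-2}$ to $\{\|y\|>R_n\}$. Under (C4), the event $\mathcal E_n=\{\max_i\|Y_i\|\le R_n\}$ has probability at least $1-1/n$.

The Kullback–Leibler divergence is denoted by KL. Its variational formula and the bound $e^{zh}\le1+e^zh$ give
$$\mathrm{KL}(P_1\|P_2)\ge zP_1h-\ln(1+e^zP_2h)\qquad(z\ge0,\ 0\le h\le1).\tag{A}$$

The first lemma adapts the polynomial approximation argument of Ghosal and van der Vaart (2001). Let $\mathcal Z$ be the set of pairs $(x,y)$ such that $x$ lies in one of the $N(a)$ cubes and $\|y\|\le R_n$.

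**Lemma 3.** *For each fixed $r>0$ there is an integer $D\le C_rN(a)(\ln n)^{p+2q}$ such that:*

*(i) the set $\{a^{p/2}f:f\in\overline{\mathfrak N}(a)\}$ has an $n^{-r}$-net, in the supremum norm on $\mathcal Z$, of log-cardinality at most $C_rD\ln n$;*

*(ii) for every $G$ and $f\in\mathfrak N(G,a)$ there is $f'\in\mathfrak N(D+1,a)$ with $a^{p/2}|f-f'|\le n^{-r}$ on $\mathcal Z$.*

*Proof.* In the variable $w=(x/\sqrt a,y)$, a component multiplied by $a^{p/2}$ has the form $\beta\exp\{-(w-w_0)'\Omega(w-w_0)/2\}$, where $\beta\le C$ and the eigenvalues of $\Omega$ lie in $[0,C]$. This function is entire, and it is bounded by a constant on every unit polydisc with real centre. By Cauchy's estimates, its Taylor coefficients at real points are bounded by the same constant.

On a unit cube, its Taylor polynomial about the centre, of degree less than $k$ in each variable, therefore has error at most $C2^{-k}$. Choose $k\le C_r\ln n$ so that this is at most $n^{-r}/8$. In the variable $w$, the set $\mathcal Z$ is covered by $CN(a)(\ln n)^{q/2}$ unit cubes. The resulting piecewise polynomials thus lie in a bounded subset of a space of dimension $D\le CN(a)(\ln n)^{q/2}k^{p+q}$.

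The approximation is preserved under mixing. The volume bound for covering numbers in dimension $D$ gives (i). Carathéodory's theorem, applied to the piecewise polynomials of the components of $f$, gives (ii). $\square$

Let $f_\bullet(x,y)=\phi_p(x;\mathbf 1,I)\,\phi_q(y;0,cI)$, where $\mathbf 1=(1,\dots,1)'$. For any density $f$ put
$$\tilde f=(1-1/n)f+f_\bullet/n,$$
and write $\tilde f_G$ when $f=\hat f_{G,a}$. Call a model *admissible* if it satisfies (C2) and (C3) and has $\|\mu_g\|\le n$ for all $g$.

**Lemma 4.** *Let (C4) hold and let $a=n^{-\kappa}$ with $\kappa>0$ fixed. With probability tending to one, simultaneously for all $G\le n$,*
$$P\ln\tilde f_G\ge P\ln\tilde f-C\sqrt{G(\ln n)^3/n}$$
*for every admissible $f$ of order at most $G-1$, and also for $f=f_\bullet$.*

*Proof.* The parameters of the admissible models of order $G$ form a convex set of dimension at most $CG$ and diameter at most $n^C$. For $x\in[0,1]^p$ and $\|y\|\le R_n$, one has $n^{-C}\le\tilde f\le n^C$, and $\ln\tilde f$ is $n^C$-Lipschitz in the parameters. The functions $1\{\|y\|\le R_n\}\ln\tilde f$ are therefore bounded by $C\ln n$ and have a $1/n$-net of log-cardinality at most $CG\ln n$.

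For all $y$, $|\ln\tilde f|\le C(\ln n+\|y\|^2)$. Hence the region $\|y\|>R_n$ contributes at most $C\ln n/n$ to $P|\ln\tilde f|$. Hoeffding's inequality and a union bound over the nets and over $G$ show that, on an event contained in $\mathcal E_n$ whose probability tends to one,
$$|\ell_n(\tilde f)-P\ln\tilde f|\le C\sqrt{G(\ln n)^3/n}$$
for all $G\le n$ and all admissible $f$ of order $G$.

For $f$ as in the statement, $\tilde f$ has order at most $G$. Therefore $\ell_n(\tilde f_G)\ge\ell_n(\hat f_{G,a})-2/n\ge\ell_n(\tilde f)-2/n$, and the result follows. $\square$

## B Proof of Theorem 1

The proof has three parts: lower bounds for the fitted density, a bound for the loss of the competitor (2), and a uniform comparison of sample means with expectations. All statements refer to the event $\mathcal E_n$.

*Lower bounds for the fitted density.* Call $f\in\overline{\mathfrak N}(a)$ a *near-maximiser* if $\ell_n(f)$ is within $1/n$ of the maximum over $\overline{\mathfrak N}(a)$. As in Jiang and Zhang (2009), such a density cannot be very small at an observation. Let $f_i(x,y)=\phi_p(x;X_i,aI)\phi_q(y;0,cI)$, so that $a^{p/2}f_i(Z_i)\ge n^{-C}$. Comparing $f$ with $(1-1/n)f+f_i/n$ gives
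$$1\ge(n-1)\ln(1-1/n)+\ln\frac{f_i(Z_i)}{nf(Z_i)}.$$
Thus, for a constant $r_0$,
$$a^{p/2}f(Z_i)\ge n^{-r_0},\qquad i=1,\dots,n.\tag{B}$$

Apply Lemma 3(ii), with $r=r_0+2$, to the exact maximiser $\hat f_{n+1,a}$. In view of (B), the resulting model of order $D+1$ is a near-maximiser. Consequently $f=\hat f_{G,a}$ is a near-maximiser for every $G\ge G^*$, and it satisfies (B).

Let $O$ be the union of the grid cubes that contain some $X_i$. If $P_j$ are the probabilities of the cubes, then
$$\mathbb E\,P_X(O^c)=\sum_jP_j(1-P_j)^n\le N(a)/n.\tag{C}$$
Take $t=\sqrt a$ in (2) and put $W=\sum_g\pi_gW_g$, so that $f_X(x)=\int\phi_p(x;\mu,aI)\,dW(\mu)$. If $x$ and $X_i$ lie in the same cube, then $\|x-\mu\|^2\le2\|X_i-\mu\|^2+2pa$. By Jensen's inequality,
$$\int e^{-\|x-\mu\|^2/(2a)}dW(\mu)\ge e^{-p}\left(\int e^{-\|X_i-\mu\|^2/(2a)}dW(\mu)\right)^2.$$
The experts are uniformly bounded, so $f(Z_i)\le Cf_X(X_i)$. Together with (B), this gives a constant $r_1\ge r_0$ such that
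$$a^{p/2}f_X(x)\ge n^{-r_1}\qquad\forall x\in O.\tag{D}$$

*The competitor.* Lemma 1 and (D) imply
$$\mathcal H(f^*)\le C(a\ln n)^s+2/n+2P_X(O^c).\tag{E}$$
Let $v=(f^*-f)/(f^*+f)$. Since $(f+f^*)/2\in\overline{\mathfrak N}(a)$ and $f$ is a near-maximiser, (3) gives $P_nv\le1/n$.

*Sample means and expectations.* For arbitrary $h,h^*\in\overline{\mathfrak N}(a)$ define
$$\bar v=1_{\mathcal Z}\,\frac{a^{p/2}(h^*-h)}{\max\{a^{p/2}(h^*+h),\,n^{-r_1-2}\}}.$$
This function is bounded by one, and it is $2n^{r_1+2}$-Lipschitz in each of $a^{p/2}h$ and $a^{p/2}h^*$. By Lemma 3(i), the class of all such functions has a $1/n$-net of log-cardinality at most $CV$, where $V=N(a)(\ln n)^{p+2q+1}$. Bernstein's inequality and a union bound show that, outside an event of probability at most $1/n$, every member of the class satisfies
$$P\bar v-\tfrac1{16}P\bar v^2\le P_n\bar v+CV/n.\tag{F}$$

Now take $(h,h^*)=(f,f^*)$. By (B), $\bar v=v$ at the observations. Everywhere, $|\bar v|\le|v|$ and $|\bar v-v|\le1$. If $x\in O$, $\|y\|\le R_n$ and $\bar v\ne v$, then (D) implies $f^*(y|x)\le n^{-2}$. Hence, by (5),
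$$P(\bar v\ne v)\le P_X(O^c)+C/n+2\mathcal H(f^*).$$
Combining this inequality with (4) and (F) yields
$$\tfrac1{16}\mathcal H(f)\le8\mathcal H(f^*)+P_X(O^c)+CV/n.$$
This holds simultaneously for all $G\ge G^*$, outside an event of probability at most $2/n$. On that event $\mathcal H(f)\le2$. Inequalities (C), (E) and (1) complete the proof. $\square$

## C Proof of Theorem 2

After the construction of $P_X$, the expected log-likelihood is bounded from above for an arbitrary model and from below for a particular one. The two bounds force the ML estimator to be nearly linear on many peaks. Bounded orders are treated separately. The results of Section A apply, because (C4) holds with $s=1$ and constant expert means.

### C.1 The distribution of the predictors

Let
$$l_k=\frac{c_0}{k\ln(k+16)\{\ln\ln(k+16)\}^2},\qquad k\ge1,$$
with $c_0$ chosen so that $\sum_kl_k=1$. The sequence $kl_k$ is decreasing and slowly varying. Partition $[0,1)$ into consecutive half-open intervals $J_k$ of lengths $l_k$, called *cells*. For a constant $T\ge2$, to be chosen later, let the *peak* $S_k$ be the interval of length $l_k/T$ with the same centre as $J_k$.

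Let $(X_1,\dots,X_{p-1})$ be uniform on $[0,1]^{p-1}$, where in this section subscripts of $X$ denote coordinates. Let $X_p$ be independent of it, with density
$$\psi=\frac12+\frac T2\sum_k1_{S_k}\quad\text{on }[0,1].$$
Then $1/2\le\psi\le T$, $P(X_p\in J_k)=l_k$ and $P(X_p\in S_k\mid X_p\in J_k)=\theta$, where $\theta=(T+1)/(2T)$. The mean of $\ln\psi(X_p)$ on every cell is
$$L=\theta\ln(T+1)-\ln2\ge0,$$
which tends to infinity with $T$. For a density $f$ define
$$\Psi(f)=\mathbb E\{\ln f(X,Y)-\ln f_0(Y|X)\}=L-\mathrm{KL}(P\|f).$$

Let $\delta>0$ be the distance in $L^2([0,1]^{p-1})$ from $m_0$ to the affine maps. Put
$$\bar m=\eta+\rho\sqrt p,\qquad\omega=\min\{1/2,\ \delta^2/(16\bar m^2)\}.$$
These constants do not depend on $T$.

### C.2 An upper bound for every model

Let $f\in\mathfrak N(G,a)$, and let $\tilde\alpha_g$ be the functions of Definition 1 for the model $\tilde f$, which has order $G+1$. A component is a *resident* of $J_k$ if the last coordinate of its mean $\mu_g$ belongs to $J_k$. The component $f_\bullet$ is a resident of no cell. Let $\mathcal D$ be the set of indices $k$ such that $J_k$ has exactly one resident $g$ and
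$$\mathbb E\{1-\tilde\alpha_g(X)\mid X_p\in S_k\}\le\omega.$$
Write $l(\mathcal D)=\sum_{k\in\mathcal D}l_k$.

**Lemma 5.** *For every $f\in\mathfrak N(G,a)$,*
$$\mathcal R(f)\ge\delta^2\,l(\mathcal D)/8,\tag{G}$$
$$\Psi(\tilde f)\le L\sum_{k\le G}l_k-(\omega L-8)\,Gl_G+L\,l(\mathcal D).\tag{H}$$

*Proof.* Let $k\in\mathcal D$, with resident $g$. Since $\alpha_g\ge\tilde\alpha_g$, on the unit cube
$$\|m_f(x)-\lambda_g-B_gx\|\le2\bar m\{1-\tilde\alpha_g(x)\}.$$
Conditionally on $X_p\in S_k$, the $L^2$ distance from $m_f$ to this affine map is at most $2\bar m\sqrt\omega\le\delta/2$. The distance from $m_0$ to the same map is at least $\delta$. As $P(X_p\in S_k)\ge l_k/2$, inequality (G) follows.

To prove (H), let $M_k$, $A_k$ and $A'_k$ be the averages, over $J_k$, $S_k$ and $J_k\setminus S_k$ respectively, of the marginal density of $X_p$ under $\tilde f$. Then
$$A_k\le TM_k,\qquad A'_k\le2M_k,\qquad\theta A_k+(1-\theta)A'_k=(A_k+M_k)/2.$$
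Define
$$r_k=\mathbb E\{\ln\tilde f(X,Y)-\ln f_0(Y|X)\mid X_p\in J_k\}-\ln M_k.$$
Since $\sum_kl_kM_k\le1$, Jensen's inequality gives $\Psi(\tilde f)\le\sum_kl_kr_k^+$. Moreover $r_k\le L$, because $L-r_k$ is the divergence between $P$ and $\tilde f$, both conditioned on $X_p\in J_k$.

Let $\mathrm{KL}_k$ be the corresponding divergence conditioned on $X_p\in S_k$. Splitting the cell into $S_k$ and $J_k\setminus S_k$, and dropping the divergence on the second set, gives
$$r_k\le\theta\{\ln(A_k/M_k)-\mathrm{KL}_k\}+(1-\theta)\ln(A'_k/M_k).\tag{I}$$
Put $z_k=\ln^+(A_k/M_k)$, so that $0\le z_k\le\ln T$. The cells with $k\notin\mathcal D$ are of three types.

*Cells with no resident.* By (I) and the concavity of the logarithm, $r_k^+\le z_k$. Let $\varphi_g$ be the univariate Gaussian density of $X_p$ in component $g$, and define $z_{gk}$ like $z_k$, with $\varphi_g$ in place of the mixture. Then $z_k\le\max_gz_{gk}\le\sum_gz_{gk}$.

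Fix $g$ and consider the cells of which it is not a resident. On each of them $\varphi_g$ is monotone, so its average over $S_k$ is at most its average over an interval that starts at one end of $S_k$, contains $S_k$ and reaches an end of $J_k$. That interval has length at least $l_k/2$, whence
$$z_{gk}\le\ln2.\tag{J}$$
Most of these cells satisfy better bounds. If $\varphi_g$ is convex on $J_k$, then $z_{gk}=0$, because $S_k$ and $J_k$ are concentric. If $J_k$ lies between the two inflection points of $\varphi_g$, then $z_{gk}$ is at most the oscillation of $\ln\varphi_g$ on $J_k$, and these oscillations sum to at most one. At most two cells remain.

The sum of $z_{gk}$ over the cells considered is therefore at most $1+2\ln2<3$. It follows that the sum of $r_k^+$ over the cells with no resident is at most $3(G+1)\le6G$.

*Cells with one resident $g$ and $k\notin\mathcal D$.* Inequality (J) applies to all the other components. Hence, under $\tilde f$, the conditional mean of $1-\tilde\alpha_g(X)$ given $X_p\in S_k$ is at most $2M_k/A_k$. Under $P$ it exceeds $\omega$. Inequality (A), with $z=z_k$, gives $\mathrm{KL}_k\ge\omega z_k-\ln3$. By (I) and the bound $\theta\ln T\le L+\ln2$,
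$$r_k^+\le(1-\omega)\theta\ln T+\ln3\le(1-\omega)L+2.$$

*Cells with at least two residents.* Here $r_k^+\le L\le2(1-\omega)L$.

There are at most $G$ residents in total, so $\sum_{k\notin\mathcal D}r_k^+\le G\{(1-\omega)L+8\}$. Finally, using $l_k\le(l_k-l_G)^++l_G$ and $r_k^+\le L$,
$$\sum_kl_kr_k^+\le L\,l(\mathcal D)+L\sum_{k\le G}(l_k-l_G)+l_G\sum_{k\notin\mathcal D}r_k^+,$$
which gives (H). $\square$

### C.3 A model with high likelihood

**Lemma 6.** *There are a constant $C_1$, not depending on $T$, and an integer $G_0=G_0(T)$ such that, for every $G\ge G_0$, some $f^\sharp\in\mathfrak N(G-1,(l_G/T)^2)$ satisfies*
$$\Psi(f^\sharp)\ge L\sum_{k\le G}l_k-(\omega L/2+C_1)\,Gl_G.$$

*Proof.* In this proof $C$ does not depend on $T$. For an interval $U\subset[0,1]$ and an integer $\nu\ge1$, divide every side of the box $[0,1]^{p-1}\times U$ into $\nu$ equal parts. Let $f_{U,\nu}$ have one component at the centre $\mu_g$ of each of the $\nu^p$ small boxes, with
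$$\pi_g=\nu^{-p},\quad\Sigma_g=\nu^{-1}\mathrm{diag}(1,\dots,1,|U|^2),\quad\lambda_g=m_0(\mu_g),\quad B_g=0,\quad\Gamma_g=\Gamma_0.$$
Define
$$e(x)=\int f_0(y|x)\ln\frac{f_0(y|x)}{|U|\,f_{U,\nu}(x,y)}\,dy.$$
The first step is to show that
$$\text{the average of }e^+\text{ over }[0,1]^{p-1}\times U\text{ is at most }C\nu^{-1/2}.\tag{K}$$

Since $m_0$ does not depend on $x_p$, a change of scale reduces (K) to the case $U=[0,1]$. The marginal density is then $\prod_j\chi(x_j)$, where $\chi(t)$ is a midpoint Riemann sum for $\int_0^1\phi_1(t;u,1/\nu)\,du$. The error of this sum is at most $1/\nu$ times the total variation of the integrand, hence at most $\nu^{-1/2}$. For $t\in[0,1]$ the integral is at least $1/3$, and its average over $t$ is at least $1-\nu^{-1/2}$.

Consequently $\chi$ has a positive lower bound on $[0,1]$ that is uniform in $\nu$, the finitely many small values of $\nu$ being covered by continuity. It also follows that $\int_0^1(-\ln\chi)^+\le C\int_0^1(1-\chi)^+\le C\nu^{-1/2}$. By the convexity of the divergence and the Lipschitz continuity of $m_0$,
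$$\mathrm{KL}\{f_0(\cdot|x)\|f_{U,\nu}(\cdot|x)\}\le C\sum_g\alpha_g(x)\|x-\mu_g\|^2\le C\sum_g\pi_g\phi_p(x;\mu_g,\Sigma_g)\|x-\mu_g\|^2.$$
The last expression integrates to at most $C/\nu$. As $e(x)$ equals this divergence minus $\sum_j\ln\chi(x_j)$, statement (K) is proved.

Now put $\xi=\omega/10$, $K=\lfloor(1-3\xi)G\rfloor$, $U_1=\bigcup_{k\le K}J_k$ and $U_2=[0,1)\setminus U_1$. Let $\nu_0=\lfloor G^{1/(2p)}\rfloor$. Let $\nu_k=\lfloor(G/k)^{1/(2p)}\rfloor$ for $1\le k\le\xi^2G$, and $\nu_k=1$ for larger $k$. Define
$$f^\sharp=\frac{|U_1|}2f_{U_1,\nu_0}+\sum_{k\le K}\frac{l_k}2f_{S_k,\nu_k}+|U_2|\,f_{U_2,\nu_0}.$$
Its order is at most $K+2\xi G+2\sqrt G$, which is at most $G-1$ for large $G$. Moreover $l_k\ge(G/k)l_G\ge\nu_kl_G$ for $k\le K$, and both $|U_1|$ and $|U_2|$ are at least $3\xi Gl_G$. Thus, for large $G$, all eigenvalues of its matrices $\Sigma_g$ lie in $[(l_G/T)^2,1]$.

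The distribution $P$ is a mixture with the same weights. In its terms, $X_p$ is respectively uniform on $U_1$, uniform on $S_k$, and distributed on $U_2$ with density $\psi/|U_2|$. By (K) and $\psi\le T$, the divergence of the last term from $f_{U_2,\nu_0}$ is at most $L+CT\nu_0^{-1/2}$. Applying (K) to the other terms and using the joint convexity of the divergence gives
$$\Psi(f^\sharp)\ge L\sum_{k\le K}l_k-C\sum_{k\le K}l_k\nu_k^{-1/2}-CT\nu_0^{-1/2}.$$
Since $kl_k$ is slowly varying, for large $G$
$$\sum_{K<k\le G}l_k\le5\xi Gl_G=\frac\omega2Gl_G,\qquad T\nu_0^{-1/2}\le Gl_G,$$
$$\sum_{k\le K}l_k\nu_k^{-1/2}\le C\sum_{k\le G}l_k(k/G)^{1/(4p)}\le CGl_G.$$
These bounds prove the lemma. $\square$

### C.4 Conclusion of the proof

Fix $T$ so large that $\omega L/4\ge C_1+9$. This determines $P_X$ and $G_0$.

*Orders $G\ge G_0$.* For large $n$, every $G$ in the range of the theorem satisfies $a\le(l_G/T)^2$, so that $f^\sharp\in\mathfrak N(G-1,a)$. Uniformly in this range,
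$$\sqrt{G(\ln n)^3/n}\le(\ln n)^{-3/2}=o(nl_n),\qquad nl_n\le Gl_G.$$
Apply Lemma 4 to $f^\sharp$, noting that $\ln\tilde f\ge\ln f-2/n$ for every $f$. With probability tending to one, $\Psi(\tilde f_G)\ge\Psi(f^\sharp)-Gl_G$ for all these orders. Lemma 6 and inequality (H), applied to $f=\hat f_{G,a}$, then give
$$L\,l(\mathcal D)\ge(\omega L/2-C_1-9)\,Gl_G\ge\omega L\,Gl_G/4.$$
By (G), $\mathcal R(\hat f_{G,a})\ge\delta^2\omega\,Gl_G/32\ge\delta^2\omega\,nl_n/32$, which is the required bound.

*Orders $G<G_0$.* It suffices to show that $\mathcal R$ has a positive infimum over $\bigcup_{0<a\le1}\mathfrak N(G_0,a)$. Suppose instead that $\mathcal R(f_j)\to0$. Discard the components with zero weight. Along a subsequence, the number of components is constant, $m_{f_j}\to m_0$ almost everywhere on the cube, and the expert means converge to affine maps $h_g$.

In $f_j$, the functions $\alpha_g$ are proportional to $\exp Q_{gj}$, where the $Q_{gj}$ are quadratic polynomials. Along a further subsequence, each difference $Q_{gj}-Q_{g'j}$ either converges, or diverges in norm and converges after normalisation to a nonzero polynomial. Choose a ball in the cube on which none of these nonzero polynomials vanishes. On this ball, each difference tends to a polynomial, or everywhere to $+\infty$, or everywhere to $-\infty$.

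Passing again to a subsequence, one index $g_0$ maximises $Q_{gj}$ at the centre of the ball for all $j$. Then $Q_{gj}-Q_{g_0j}$ tends to a polynomial $Q_g$ for $g$ in a nonempty set $\mathcal G$, and to $-\infty$ on the ball for the other indices. Therefore
$$m_0=\sum_{g\in\mathcal G}e^{Q_g}h_g\Big/\sum_{g\in\mathcal G}e^{Q_g}$$
almost everywhere on the ball, and hence on $\mathbb R^p$ by analyticity. The right-hand side grows at most linearly, whereas $m_0$ has degree at least two. This contradiction completes the proof. $\square$

## D Proof of Theorem 3

The proof shows that multiplying the order by a power of $\ln n$ raises the expected log-likelihood by a multiple of the current conditional loss, up to a small error. Since the expected log-likelihood is bounded, one of the losses must be small. This last step is the increment argument used for regularity lemmas (see, e.g., Tao, 2006).

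Work on the event of Lemma 4, with $n$ large. For $G\le n^\gamma$, the error term in that lemma is $o(1/\ln n)$. Constants may now depend on $\kappa$, $\gamma$ and the bound on the density of $X$.

*Bounded log-likelihood.* The density of $P$ is bounded. Together with Lemma 4 for $f=f_\bullet$, this gives
$$|P\ln\tilde f_G|\le C,\qquad\mathrm{KL}(P\|\tilde f_G)\le C\qquad(G\le n^\gamma).\tag{L}$$
Fix such an order, write $f=\hat f_{G,a}$, and let $E=\{x\in[0,1]^p:f_X(x)<n^{-1/2}\}$. Under $\tilde f$, the event $X\in E$ has probability at most $2n^{-1/2}$. Inequalities (L) and (A), with $z=\frac12\ln n$, imply $P_X(E)\le C/\ln n$.

Let $f^*$ be given by (2) with $t=(\ln n)^{-1-1/s}$, and let $v=(f^*-f)/(f^*+f)$. Lemma 1 applies outside $E$, with $r=(\kappa p+1)/2$, so that $\mathcal H(f^*)\le C/\ln n$. By (4),
$$Pv\ge\mathcal H(f)/16-C/\ln n.\tag{M}$$

*A finite version of the competitor.* The density $f^*$ is a mixture over $g$, $\mu$ and the expert parameters. Consider points with $x\in[0,1]^p$ and $\|y\|\le R_n$. The part of the mixture with $\|\mu\|>\sqrt p+1$ contributes at most $Ca^{-p/2}e^{-1/(2t^2)}\le1/n$ at such points. Transfer its weight to $f_\bullet$.

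The distribution $W_g$ is supported on $\mu_g+\mathcal V_g$, where $\mathcal V_g$ is a subspace on which $\Sigma_g^t$ acts as $t^2I$. For each $g$, round the remaining values of $\mu$ to a $t^3$-net of the set $\{\mu\in\mu_g+\mathcal V_g:\|\mu\|\le\sqrt p+1\}$. The displacement lies in $\mathcal V_g$, so $\ln\phi_p(x;\mu,\Sigma_g^t)$ changes by at most $Ct^3/t^2=Ct$. Round the expert parameters to a $t^3$-net of the set defined by (C3). The logarithm of an expert changes by at most $Ct^3\ln n\le Ct$.

The result is an admissible model $f'$ of order at most $KG$, where $K\le(\ln n)^C$ is an integer that does not depend on $f$ or $G$. At the points considered,
$$f'\ge e^{-Ct}(f^*-1/n).$$

*The increment.* Let $\bar f=(f+f')/2$ and $v'=(\tilde f'-\tilde f)/(\tilde f'+\tilde f)$. By (3),
$$P\ln\tilde{\bar f}-P\ln\tilde f\ge Pv'.$$
Where $\|y\|\le R_n$ and $f^*(x,y)\ge n^{-3/4}$, one has $f'\ge(1-C/\ln n)f^*$. As $f_\bullet$ is bounded, on this set
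$$\frac{1-v'}2=\frac{\tilde f}{\tilde f+\tilde f'}\le\frac{f+C/n}{f+f'}\le\frac f{f+f^*}+\frac C{\ln n}=\frac{1-v}2+\frac C{\ln n}.$$
By (5) with $\tau=n^{-1/4}$, the complement of the set has probability at most
$$P_X(E)+n^{-2}+2n^{-1/4}(2R_n)^q+2\mathcal H(f^*)\le C/\ln n.$$
Since $v$ and $v'$ are bounded by one, $Pv'\ge Pv-C/\ln n$.

The order of $\bar f$ is at most $(K+2)G-1$. Therefore, if $(K+2)G\le n^\gamma$, Lemma 4 and (M) give
$$P\ln\tilde f_{(K+2)G}-P\ln\tilde f_G\ge\mathcal H(\hat f_{G,a})/16-C/\ln n.$$
Sum this inequality over $G=(K+2)^j$, $j=0,\dots,J-1$, where $J=\lfloor\gamma\ln n/\ln(K+2)\rfloor\ge\ln n/(C\ln\ln n)$. The left-hand side telescopes and is bounded by (L). Hence
$$\min_{G\le n^\gamma}\mathcal H(\hat f_{G,a})\le\frac CJ+\frac C{\ln n}\le C\,\frac{\ln\ln n}{\ln n},$$
and inequality (1) completes the proof. $\square$
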